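# THE CONVERSE OF THE CONVERGENCE BALL THEOREM FOR INEXACT NEWTON-LIKE METHODS IN BANACH SPACE: EXACT WEAK LIPSCHITZ THRESHOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the method $x_{n+1}=x_n-A(x_n)^{-1}F(x_n)$ near a regular zero $x^*$, where $F'$ and $A$ satisfy center Lipschitz conditions with modulus $\omega$. Let $\rho$ be the spectral radius of $H=I-A(x^*)^{-1}F'(x^*)$. Uniform convergence on a ball forces $\rho\le1$ in every Banach space if and only if $\omega(t)=O(t^\sigma)$ for some $\sigma>0$. Uniform linear convergence forces $\rho$ to equal the convergence factor in every Banach space if and only if $\int_0\frac{\log(1/\omega(t))}{t\log^2t}\,dt=\infty$. For normal $H$ in Hilbert space, the two criteria become $\int_0\omega(t)^2\,dt/t<\infty$ and $\liminf_{t\to0}\omega(t)^2\log(1/t)=0$. In complex Banach spaces, with $A$ required to be continuous only at $x^*$, we characterize the operators $H$ compatible with uniform convergence. We also obtain the exact moduli for the principle of linearized instability for maps, and apply the results to the Newton-arithmetic mean method.

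*Mathematics Subject Classification:* 65J15, 47J25, 37C75, 47A10.

*Key words and phrases:* inexact Newton-like method, convergence ball, weak Lipschitz condition, spectral radius, linearized instability.

## 1. Introduction

Let $X,Y$ be Banach spaces, and let $U(x^*,r)\subset X$ denote the open ball with center $x^*$ and radius $r$. We study the approximation of a solution $x^*$ of

$$F(x)=0,\tag{1.1}$$

where $F$ has values in $Y$, is Fréchet differentiable near $x^*$, and $F'(x^*)$ is invertible. The Inexact Newton-Like Method (INLM) is

$$x_{n+1}=G(x_n),\qquad G(x)=x-A(x)^{-1}F(x),\tag{1.2}$$

with invertible operators $A(x)\in L(X,Y)$. Argyros and George [2], improving Chen and Sun [4], obtained convergence balls for (INLM) from Lipschitz conditions with averages [16] and the bounds

$$\|A(x)^{-1}F'(x)\|\le a_1,\qquad \|A(x)^{-1}F'(x)-I\|\le a_2<1.\tag{1.3}$$

Related studies such as [3], [7] also work with general Lipschitz hypotheses and keep a contraction hypothesis like (1.3). We ask whether this hypothesis is necessary, that is, whether this theory accounts for every method that has a convergence ball.

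Let $L_0$ be positive and locally integrable on $[0,\infty)$, not necessarily monotone, and put $\omega(t)=\int_0^tL_0(u)\,du$. By the (C) conditions we mean that, near $x^*$,

$$\begin{aligned}\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|&\le\omega(\|x-x^*\|),\\ \|A(x^*)^{-1}(A(x)-A(x^*))\|&\le\omega(\|x-x^*\|).\end{aligned}\tag{1.4}$$

Set

$$H=I-A(x^*)^{-1}F'(x^*),\qquad \rho=\rho(H)=\lim_n\|H^n\|^{1/n},\qquad E_n=\sup_{x_0\in U(x^*,r)}\|x_n-x^*\|.$$

We call $U(x^*,r)$ a *convergence ball* if all iterates are defined and $E_n\to0$. Convergence is thus always meant to be uniform, as it is on every ball strictly inside those of [2], [4]. The *factor* of the ball is $q=\limsup E_n^{1/n}$, and the ball is *linear* if $q<1$. There are two natural converse statements.

- **(P1)** If there is a convergence ball, then $\rho\le1$.
- **(P2)** If there is a linear convergence ball with factor $q$, then $\rho=q$.

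Both hold in finite dimension; compare the linear convergence theorem in [13, §10.1]. In infinite dimension, (P1) is a form of the principle of linearized instability. It is known under a spectral gap condition [5] and for Hölder moduli [11, Theorem 5.1.5]. Gallay, Texier and Zumbrun [8] proved instability for normal operators under the Dini condition $\int_0\omega(t)\,dt/t<\infty$, and asked whether differentiability alone is enough in general. Rodrigues and Solà-Morales [14] showed that it is not, by a non-normal example with a remainder of logarithmic type.

We close the gap between these results. For a given $\omega$, each entry of the following table is necessary and sufficient for the statement to hold for all methods in the class that satisfy (C). All four conditions concern $t\to0$.

| | (P1) | (P2) |
|---|---|---|
| All Banach spaces | **(W1)** $\omega(t)=O(t^\sigma)$ for some $\sigma>0$ | **(W2)** $\displaystyle\int_0\frac{\log(1/\omega(t))}{t\log^2t}\,dt=\infty$ |
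| Normal $H$ in Hilbert space | **(W3)** $\displaystyle\int_0\frac{\omega(t)^2}{t}\,dt<\infty$ | **(W4)** $\liminf\omega(t)^2\log(1/t)=0$ |

For complex spaces we also decide, for each individual $H$, whether a convergence ball is possible when no modulus is prescribed.

From now on $x^*=0$. We call $0$ *stable* if, for every $s>0$, all orbits starting close enough to $0$ stay in $U(0,s)$. Three auxiliary lemmas are needed.

LEMMA 1.1. (a) *The (C) conditions imply that, for some constant $C$ and all small $x$,*

$$\|G(x)-Hx\|\le C\omega(\|x\|)\|x\|.\tag{1.5}$$

*In (b) and (c), let $G$ be any map with $G(0)=0$ and $G(x)=Hx+o(\|x\|)$.*

(b) *If $G$ has a convergence ball, then $0$ is stable. If $\rho<1$, then $G$ has a convergence ball, and every such ball has $q\le\rho$.*

(c) *If $H=I-A_*^{-1}F'(0)$ with $A_*$ invertible, then $G$ has the form (1.2) near $0$, with $A(x)\to A(0)=A_*$ as $x\to0$.*

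*Proof.* Part (a) follows from the mean value inequality and the Banach lemma.

For (b), uniform convergence controls all late iterates, and $G(x)=O(\|x\|)$ controls the finitely many others. This gives stability. If $\eta>0$ and $\rho+2\eta<1$, then near $0$ the map $G$ multiplies the equivalent norm $\sup_{j\ge0}(\rho+\eta)^{-j}\|H^jx\|$ by at most $\rho+2\eta$. This gives the remaining assertions.

For (c), let $x\ne0$ be small and $s=x-G(x)$. Then $\|s\|\ge c\|x\|$ for a fixed $c>0$, and $F(x)-A_*s=o(\|x\|)$. Choose a functional $\ell$ with $\ell(s)=1$ and $\|\ell\|=1/\|s\|$, and put

$$A(x)=A_*+(F(x)-A_*s)\,\ell(\cdot).\tag{1.6}$$

Then $A(x)s=F(x)$ and $A(x)\to A_*$. $\square$

LEMMA 1.2. *Let $\rho>0$ and $R_k=\|H^{2^k}\|^{1/2^k}$. There are numbers $M_k\ge1$ such that*

$$\|H^j\|\le M_kR_k^j\quad(0\le j\le2^k),\qquad \sum_k2^{-k}\log M_k<\infty.$$

*Proof.* The numbers $b_k=\log R_k$ decrease to $\log\rho$. Define

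$$\log M_k=\sum_{i<k}2^i(b_i-b_k)=\sum_{l<k}(2^{l+1}-1)(b_l-b_{l+1}).$$

Writing $j$ in binary gives the first bound. Interchanging the sums gives $\sum_k2^{-k}\log M_k\le2(b_0-\log\rho)$. $\square$

The next lemma is a discrete form of the logarithmic convexity argument of Agmon and Nirenberg [1].

LEMMA 1.3. *Let $H$ be normal and $0<R<\rho$. There are $\eta>0$ and a unit vector $v$ with the following property. If $x_0$ is a nonzero multiple of $v$, $\|x_{j+1}-Hx_j\|\le\varepsilon_j\|x_j\|$ for $j<n$, and $\sum_{j<n}\varepsilon_j^2\le\eta$, then $\|x_{j+1}\|\ge R\|x_j\|$ for $j<n$.*

*Proof.* Here $\|H\|=\rho$. Put $B=H^*H$ and $\Lambda(x)=\|Hx\|^2/\|x\|^2$. Let $\|x\|=1$, $\Lambda=\Lambda(x)$, $d=\|(B-\Lambda)x\|$, and $x'=Hx+f$ with $\|f\|\le\varepsilon$. Since $B$ commutes with $H$ and $\langle(B-\Lambda)x,x\rangle=0$, we have

$$\langle(B-\Lambda)Hx,Hx\rangle=d^2,\qquad\|(B-\Lambda)Hx\|\le\rho d.$$

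Therefore

$$\langle(B-\Lambda)x',x'\rangle\ge d^2-2\rho d\varepsilon-\rho^2\varepsilon^2\ge-2\rho^2\varepsilon^2.$$

If $\|x'\|\ge R$, it follows that $\Lambda(x')\ge\Lambda(x)-2\rho^2\varepsilon^2/R^2$.

Choose $R'\in(R,\rho)$ and $v$ with $\Lambda(v)>R'^2$. Choose $\eta$ with $\sqrt\eta\le R'-R$ and $2\rho^2\eta/R^2\le\Lambda(v)-R'^2$. Induction gives $\Lambda(x_j)\ge R'^2$ and $\|x_{j+1}\|\ge(R'-\varepsilon_j)\|x_j\|\ge R\|x_j\|$. $\square$

## 2. Local convergence of (INLM)

Conditions (W1)–(W4) are unchanged when $\omega$ is multiplied by a positive constant. In the sufficiency proofs, which use only (1.5), we therefore take $C=1$. For the examples we fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.

We begin with general Banach spaces.

THEOREM 2.1. *For the class of all methods (1.2) in Banach spaces that satisfy (C):*

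(i) *(P1) holds if and only if (W1) holds;*

(ii) *(P2) holds if and only if (W2) holds.*

*If (W1) fails, there is an example on the real space $\ell^2$ with $A\equiv I$, $F\in C^1(\ell^2)\cap C^\infty(\ell^2\setminus\{0\})$ and $\rho\ge4/3$, whose iterates converge uniformly on the whole space. If (W2) fails, the example can be chosen with $q=0$.*

*Proof.* Put $\psi(m)=\log(1/\omega(e^{-m}))$. This function is nondecreasing and tends to infinity. Condition (W1) says that $\liminf_{m\to\infty}\psi(m)/m>0$. Condition (W2) says that $\int^\infty\psi(m)m^{-2}dm=\infty$. By monotonicity, for each fixed $c>0$ this is equivalent to

$$\sum_k2^{-k}\psi(c2^k)=\infty.\tag{2.1}$$

*Sufficiency of (W1).* This part is known [11], and we include a short proof. Suppose $\rho>1$, and choose $1<R<\rho<R'<R^{1+\sigma}$. By the uniform boundedness principle, $R^{-j}\|H^jv\|$ is unbounded for some $v$. Let $n$ be one of the infinitely many indices at which this sequence exceeds all its earlier values. Take a multiple $x_0$ of $v$ with $\|H^nx_0\|=s$. Then $\|H^jx_0\|\le sR^{j-n}$ for $j\le n$. We have

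$$x_j-H^jx_0=\sum_{i<j}H^{j-1-i}(G(x_i)-Hx_i).\tag{2.2}$$

If $j\le n$ and $\|x_i\|\le2sR^{i-n}$ for $i<j$, then

$$\|x_j-H^jx_0\|\le C_1\sum_{i<j}R'^{\,j-1-i}(sR^{i-n})^{1+\sigma}\le C_2(sR^{j-n})^{1+\sigma}\le\tfrac12sR^{j-n},$$

for a small $s$ independent of $n$. By induction, $\|x_n\|\ge s/2$, although $\|x_0\|\le sR^{-n}$. So $0$ is not stable, and there is no convergence ball.

*Sufficiency of (W2).* We show that every convergence ball satisfies

$$q\ge\min\{\rho,1\}.\tag{2.3}$$

Together with Lemma 1.1(b), this gives (P2). We may assume $\rho>0$. Fix $\delta>0$. By Lemma 1.2, the series $\sum_k2^{-k}\log(8\cdot2^kM_k^2/\rho)$ converges. Comparison with (2.1) shows that, for infinitely many $k$,

$$8nM^2\varepsilon\le\rho,\qquad\text{where }n=2^k,\quad M=M_k,\quad\varepsilon=\omega(e^{-\delta n}).$$

For such a large $k$, put $R=R_k\ge\rho$ and choose $x_0$ with

$$\|x_0\|=\frac{e^{-\delta n}}{2M\max\{1,R\}^n},\qquad\|H^nx_0\|\ge\tfrac34R^n\|x_0\|.$$

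Suppose $j\le n$ and $\|x_i\|\le2MR^i\|x_0\|$ for $i<j$. These norms are at most $e^{-\delta n}$, so (2.2) gives

$$\|x_j-H^jx_0\|\le2jM^2\varepsilon R^{j-1}\|x_0\|\le\tfrac14R^j\|x_0\|.$$

Hence $\|x_j\|\le2MR^j\|x_0\|$, and the induction continues up to $j=n$. We obtain

$$E_n\ge\tfrac12R^n\|x_0\|\ge\frac{e^{-\delta n}\min\{\rho,1\}^n}{4M_k}.$$

Since $2^{-k}\log M_k\to0$ and $\delta$ is arbitrary, (2.3) follows.

*Necessity.* As in [14], we use a weighted shift of Kakutani's type and switch off its small weights according to $\|x\|$. We first choose integers $n_k\ge2^k$ and numbers $m_k$ such that

$$\sum_k\frac{\psi(m_k)}{n_k}<\infty,\qquad m_k-n_k\to\infty.\tag{2.4}$$

If (W1) fails, take $m_k\ge2^{k+1}$ with $0\le\psi(m_k)\le2^{-k}m_k$, and $n_k=\lfloor m_k/2\rfloor$. If (W2) fails, the series (2.1) converges for every $c$. A diagonal choice then gives $c_k\to\infty$ such that (2.4) holds with $n_k=2^k$ and $m_k=c_k2^k$.

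Let $\varepsilon_k=2^{-k}\omega(e^{-m_k})/280$. By (2.4), after restricting $k$ to $k\ge k_0\ge1$ we have $\varepsilon_k<1$ and

$$\sum_kn_k^{-1}\log(1/\varepsilon_k)\le\log(9/8).$$

With the standard basis $(e_j)_{j\ge1}$ of $\ell^2$, define

$$K(t)e_j=w_j(t)e_{j+1},\qquad w_j(t)=\frac34\prod_{k:\ n_k\mid j}\varepsilon_k\,\chi(te^{m_k}),$$

$$F(x)=(I+K(\|x\|))^2x,\qquad A\equiv I.$$

Near any $t>0$, only finitely many distinct functions occur among the $w_j$. Thus $F$ is smooth away from $0$. The factor with index $k$ is constant for $t\le e^{-m_k}$, and

$$\sum_{k:\ e^{-m_k}\le t}\varepsilon_k\le\omega(t)/280.$$

Consequently $\|K(t)-K(0)\|+t\|K'(t)\|\le5\omega(t)/280$. Since $\|K(t)\|\le3/4$, we get

$$\|F'(x)-F'(0)\|\le\frac72\cdot\frac5{280}\,\omega(\|x\|)=\frac{\omega(\|x\|)}{16},\qquad\|F'(0)^{-1}\|\le16.$$

So $F$ is $C^1$ and (C) holds.

Here $H=-2K(0)-K(0)^2$. The coordinate $n+1$ of $H^ne_1$ has modulus

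$$2^nw_1(0)\cdots w_n(0)=(3/2)^n\prod_k\varepsilon_k^{\lfloor n/n_k\rfloor}\ge(4/3)^n.$$

Thus $\rho\ge4/3$.

Finally, $G(x)=-(2K(t)+K(t)^2)x$ with $t=\|x\|$, so $\|G(x)\|\le e\|x\|$. Suppose $N\ge n_k$ and $\|x_N\|>2e^{n_k-m_k}$. Then the preceding $n_k$ iterates all have norm above $2e^{-m_k}$. At each of them, $w_j=0$ whenever $n_k\mid j$. The corresponding $n_k$ matrices are therefore block diagonal, with the same blocks of size $n_k$, and strictly lower triangular. Their product is zero, so $x_N=0$, a contradiction. Hence, for every $x_0$,

$$\|x_N\|\le2e^{n_k-m_k}\qquad(N\ge n_k).$$

This proves uniform convergence. If $n_k=2^k$ and $m_k=c_k2^k$, taking $2^k\le N<2^{k+1}$ gives $q=0$. $\square$

For normal operators, much weaker conditions suffice.

THEOREM 2.2. *For the class of all methods (1.2) in Hilbert spaces that satisfy (C) and have normal $H$:*

(i) *(P1) holds if and only if (W3) holds;*

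(ii) *(P2) holds if and only if (W4) holds.*

*In the counterexamples the space is real and separable, $F$ is linear, self-adjoint and positive definite, $A$ is continuous, and $H$ is self-adjoint with spectrum $[-2,0]$.*

*Proof. Sufficiency of (W3).* Suppose $1<R<\rho$, and take $\eta,v$ from Lemma 1.3. By (W3), there is a small $s>0$ with $\sum_{l\ge0}\omega(sR^{-l})^2\le\eta$. Suppose the orbit of a nonzero multiple of $v$ stays in $U(0,s)$. If $\|x_{j+1}\|\ge R\|x_j\|$ for $j<n$, then $\|x_j\|\le sR^{j-n}$ for $j\le n$. Lemma 1.3 then gives $\|x_{n+1}\|\ge R\|x_n\|$. By induction the orbit is unbounded, a contradiction. So $0$ is not stable.

*Sufficiency of (W4).* We again prove (2.3), assuming $\rho>0$. Fix $0<R<\rho<R'$ and $c>0$, and take $\eta,v$ from Lemma 1.3. There are arbitrarily large $m$ with $cm\,\omega(e^{-m})^2\le\eta$ and $\omega(e^{-m})\le R'-\rho$. Put

$$n=\lfloor cm\rfloor,\qquad x_0=e^{-m}\max\{1,R'\}^{-n}v.$$

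Then $\|x_j\|\le e^{-m}$ for $j\le n$, and Lemma 1.3 gives $\|x_n\|\ge R^n\|x_0\|$. Hence $q\ge e^{-1/c}R/\max\{1,R'\}$. Let $c\to\infty$ and $R,R'\to\rho$.

*Necessity.* We pass the error down the spectrum from each eigenvalue to a nearby one. Transfers between neighboring modes are familiar from counterexamples to unique continuation, such as [12]. Here the transfer must be a continuous function of the state and must work for all initial points.

*Step 1: a map on amplitudes.* Put $\varpi=\min\{\omega,1\}/27$. Let $Q$ be the set of dyadic rationals in $[0,2]$, and let $P$ be the cone of nonnegative elements of $\ell^2(Q)$. Write $(Dp)(\lambda)=\lambda p(\lambda)$. Let $\operatorname{top}p$ be the supremum of the support of $p$, with $\operatorname{top}0=0$.

For $i\ge1$, divide $(0,2]$ into cells of the form $(\tau,\tau+8^{-i-1}]$, and number them $J_1,J_2,\dots$ from the right. For $p\in P$ and $\beta\ge0$, put

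$$\alpha_l=\|p|_{J_l}\|,\qquad r_l=\min\{\alpha_l,(\beta-\alpha_1-\dots-\alpha_{l-1})_+\}.$$

Define $T_i(p,\beta)\in P$ in two stages. First multiply $p$ on each $J_l$ with $\alpha_l>0$ by $1-r_l/\alpha_l$. Then, for each $l$, add $r_l$ to the coordinate at the left endpoint of $J_l$. The map $T_i$ is continuous, moves $p$ by at most $2\beta$, and does not increase $\operatorname{top}p$.

For $p\ne0$, set

$$\beta_i=8^{-i}\chi\big(8^{-i}/\varpi(\|p\|)\big)\|p\|,\qquad p^{(0)}=Dp,\qquad p^{(i)}=T_i(p^{(i-1)},\beta_i).$$

Let $\Phi(p)=\lim_ip^{(i)}$ and $\Phi(0)=0$. The limit is uniform on bounded sets, and $\sum_i\beta_i\le\frac{16}7\varpi(\|p\|)\|p\|$. Thus $\Phi:P\to P$ is continuous and

$$\|\Phi(p)-Dp\|\le5\varpi(\|p\|)\|p\|,\qquad\operatorname{top}\Phi(p)\le\operatorname{top}p.\tag{2.5}$$

In particular $\|\Phi(p)\|\le e\|p\|$. Also, $\Phi(p)=0$ if $\operatorname{top}p=0$.

*Step 2: the top of the support descends.* Suppose $8^{-i}\le\varpi(\|p\|)$, so that $\beta:=\beta_i=8^{-i}\|p\|$. Let $(\tau,\tau+\delta]$ be a cell of level $i$ with $\operatorname{top}p\le\tau+\delta$. Put $u=\|p|_{(\tau,2]}\|$ and $y=p(\tau)$, and define $u',y'$ in the same way for $\Phi(p)$.

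Assume $u'>0$. Then every intermediate vector $p^{(l)}$ is nonzero on $(\tau,\tau+\delta]$. The successive maps act as follows.

- The operator $D$ multiplies $u$ by at most $\tau+\delta$, and $y$ by $\tau$.
- For $l<i$, the first occupied cell of level $l$ contains $(\tau,\tau+\delta]$ and is not emptied. So $T_l$ reduces no other cell. It multiplies $u$ by a factor in $(0,1]$, and either multiplies $y$ by the same factor or adds a nonnegative amount to it.
- The map $T_i$ lowers $u$ by $\beta$ and raises $y$ by $\beta$.
- The remaining maps move the vector by at most $2\beta/7$ in total.

Since $\delta u\le\beta/8$, there is $\theta\in(0,1]$ with

$$u'\le\theta\tau u-\beta/2,\qquad y'\ge\theta\tau y+\beta/2.$$

In particular $\tau>0$. Using $\tau\le2$ and $u+y\le\sqrt2\|p\|$, we get

$$\frac{u'}{u'+y'}\le\frac u{u+y}-\frac\beta{2\theta\tau(u+y)}<\frac u{u+y}-\frac{8^{-i}}6.$$

So the top is at most $\tau$ after $6\cdot8^i$ consecutive steps with $8^{-i}\le\varpi(\|p\|)$.

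Given $\eta\in(0,1)$, choose $i$ with $\eta/8<8^{-i}\le\eta$, and apply this twice. We obtain the following statement.

$(*)$ If $\varpi(\|p_n\|)\ge\eta$ during at least $96/\eta$ consecutive steps of an orbit of $\Phi$, then the top falls by at least $\eta/64$ or reaches $0$.

*Step 3: a bound for all orbits.* Suppose $N\ge1$ and $\|p_N\|\ge e^{-m}$. Then $\operatorname{top}p_n>0$ for $n<N$, and

$$\varpi(\|p_{N-l}\|)\ge\eta_l:=\varpi(e^{-m-l})\qquad(1\le l\le N).$$

Let $l_0=1$, and let $l_{j+1}$ be the least integer $l>l_j$ with $(l-l_j)\eta_l\ge96$, or $\infty$ if there is none. If $l_{j+1}\le N$, then $(*)$ lowers the top by at least $\eta_{l_{j+1}}/64$ between times $N-l_{j+1}$ and $N-l_j$. The total fall is at most $2$, so

$$\sum_{j\ge1,\ l_j\le N}\eta_{l_j}\le128.$$

For $l_j<l<l_{j+1}$ we have $\eta_l\le\min\{\eta_{l_j},96/(l-l_j)\}$. Comparison with an integral gives $\sum_{l_j\le l<l_{j+1}}\eta_l^2\le193\eta_{l_j}$. Summing over $j\ge0$ with $l_j\le N$, we conclude that

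$$\|p_N\|\ge e^{-m}\quad\Longrightarrow\quad\sum_{l=1}^N\varpi(e^{-m-l})^2\le193\cdot129.\tag{2.6}$$

If (W3) fails, the series in (2.6) diverges for every $m$. Thus $p_N\to0$ uniformly on $P$. If (W4) fails, then $\varpi(e^{-m})^2\ge c/m$ for some $c>0$ and all large $m$. For such $m$, the inequality on the right of (2.6) forces $N\le C_3m$ with a constant $C_3$. Hence $\|p_N\|\le e^{-N/(2C_3)}$ for all large $N$, uniformly on $P$.

*Step 4: the method.* Let $X=\ell^2(Q;\ell^2)$, $(Hx)(\lambda)=-\lambda x(\lambda)$, and $F=I-H$. The closed unit ball of an infinite dimensional normed space retracts continuously onto its sphere [6]. So there is a continuous map $\nu$ from $\ell^2$ to its unit sphere with $\nu(v)=v/\|v\|$ for $\|v\|\ge1$. Fix a strictly positive unit vector $g\in\ell^2(Q)$. Put $G(0)=0$ and, for $x\ne0$,

$$p(\lambda)=\|x(\lambda)\|,\qquad h=\varpi(\|x\|)\|x\|\,g,\qquad G(x)(\lambda)=-\Phi(p)(\lambda)\,\nu\!\left(\frac{x(\lambda)}{h(\lambda)}\right).$$

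The amplitudes of $G(x)$ are $\Phi(p)$, so Step 3 applies to the orbits of $G$. Since $\|p(\lambda)\nu(x(\lambda)/h(\lambda))-x(\lambda)\|\le2h(\lambda)$, estimate (2.5) gives

$$\|G(x)-Hx\|\le9\varpi(\|x\|)\|x\|=\tfrac13\min\{\omega(\|x\|),1\}\|x\|.$$

The coordinates and the norm of $G(x)$ depend continuously on $x$, so $G$ is continuous.

Define $A$ by (1.6), with $A_*=I$ and $\ell=\langle\cdot,s\rangle/\|s\|^2$. Here $F(x)-s=G(x)-Hx$ and $\|F(x)\|\ge\|x\|$, so $\|s\|\ge\frac23\|x\|$. Thus $A$ is continuous and $\|A(x)-I\|\le\frac12\min\{\omega(\|x\|),1\}$. The (C) conditions hold, and $\rho=2$. $\square$

We now fix the operator instead of the modulus. The approximate point spectrum $\sigma_{ap}(H)$ is the set of $\lambda$ for which $\lambda I-H$ is not bounded below. It is compact and contains the boundary of the spectrum.

THEOREM 2.3. *Let $H$ be a bounded operator on a complex Banach space $X$. Consider maps defined near $0$ with $G(0)=0$ and $G(x)=Hx+o(\|x\|)$, not necessarily continuous away from $0$. The following are equivalent.*

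(a) *Some such map has a convergence ball.*

(b) *The point $0$ is stable for some such map.*

(c) *Every circle $|\lambda|=R$ with $1\le R\le\rho$ meets $\sigma_{ap}(H)$.*

*Proof.* Lemma 1.1(b) shows that (a) implies (b).

*(b) implies (c).* Suppose one of the circles misses $\sigma_{ap}(H)$. The circle of radius $\rho$ meets this compact set, so we may assume $1<R<\rho$. Put $S=H/R$, and embed $X$ isometrically in a space $Z=\ell^\infty(\Gamma)$.

If $|z_0|=1$, the Hahn–Banach theorem, applied in each coordinate, gives $B\in L(Z)$ with $B(z_0-S)x=x$ on $X$. For $z$ near $z_0$, the operator $(I+(z-z_0)B)^{-1}B$ is a left inverse of $z-S$ in the same sense. A smooth partition of unity on the circle therefore gives

$$B(z)=\sum_{j\in\mathbb Z}B_jz^j,\qquad C_0:=\sum_j\|B_j\|<\infty,\qquad B(z)(z-S)x=x.$$

Comparing coefficients, every bounded sequence $(y_n)_{n\in\mathbb Z}$ in $X$ satisfies $y_n=\sum_jB_j(y_{n+j+1}-Sy_{n+j})$. Hence

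$$\sup_n\|y_n\|\le C_0\sup_n\|y_{n+1}-Sy_n\|.\tag{2.7}$$

By stability, every orbit starting near $0$ satisfies $\|x_{n+1}-Hx_n\|\le\|x_n\|/(2C_0)$ for all $n$. Apply (2.7) with $y_n=R^{-n}x_n$ for $n\ge0$ and $y_n=0$ for $n<0$. This gives $\|G^n(x_0)\|\le C_0R^n\|x_0\|$. Differentiating at $0$ yields $\|H^n\|\le C_0R^n$ for all $n$, contrary to $R<\rho$.

*(c) implies (a).* If $\rho<1$, take $G=H$. Let $\rho\ge1$. Call a sequence an *$\varepsilon$-chain* if $\|x_{n+1}-Hx_n\|\le\varepsilon\|x_n\|$ at each step. We first prove:

$(**)$ For each $\varepsilon\in(0,1)$ there is $N(\varepsilon)\ge1$ such that, from every $x$, some $\varepsilon$-chain reaches norm at most $\|x\|/2$ within $N(\varepsilon)$ steps.

Put $\kappa=\varepsilon/(\|H\|+7)$ and $\eta=\kappa^2$. By (c), there are $\lambda_0,\dots,\lambda_J$ and unit vectors $v_j$ with

$$|\lambda_0|=\rho,\qquad|\lambda_J|=1,\qquad0\le|\lambda_{j-1}|-|\lambda_j|\le\eta,\qquad\|Hv_j-\lambda_jv_j\|\le\eta.$$

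Let $(\lambda,v)$ be one of these pairs. If $\|x-av\|\le\kappa\|x\|$, then the step from $x$ to $a\lambda v$ has error at most $(\|H\|\kappa+2\eta)\|x\|\le\varepsilon\|x\|$. We call this step a *jump* to the line $\mathbb Cv$.

Let $(w_n)$ be an infinite $\eta$-chain with $\|w_n\|\le C_1(|\lambda|+\eta)^n\|w_0\|$. We show that an $\varepsilon$-chain leads from $w_0$ to $\mathbb Cv$, in a number of steps bounded in terms of $C_1$, $\varepsilon$ and $H$. Put

$$\mu=\lambda(1+2\eta/|\lambda|),\qquad z_0=0,\qquad z_n=\eta\|w_0\|\mu^{n-1}v\quad(n\ge1).$$

Since $|\mu|=|\lambda|+2\eta$, there is $N$, bounded in those terms, with $\|w_N\|\le\frac\kappa2\|z_N\|$.

If $\operatorname{dist}(w_n,\mathbb Cv)\le\kappa\|w_n\|$ for some $n\le N$, follow $(w_n)$ up to that time and jump. Otherwise put $x_n=w_n+z_n$. For $n\le N$ we then have $\|w_n\|\le\|x_n\|/\kappa$ and $\|z_n\|\le2\|x_n\|/\kappa$. The first step has error at most $2\eta\|x_0\|$, and each later step has error at most

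$$\eta\|w_n\|+3\eta\|z_n\|\le7\kappa\|x_n\|.$$

Moreover $\|x_N-z_N\|\le\kappa\|x_N\|$, so we can jump at time $N$.

Apply this first to $w_n=H^nx$ and $(\lambda_0,v_0)$, using the spectral radius formula. Then apply it successively to $w_n=a\lambda_{j-1}^nv_{j-1}$ and $(\lambda_j,v_j)$. We reach $\mathbb Cv_J$ in a bounded number of steps, so the norm has grown by a bounded factor. Following the $2\eta$-chain $a((1-\eta)\lambda_J)^nv_J$ now proves $(**)$.

To turn chains into a map, we use a cost function, as in control theory [15]. Choose $t_2>t_3>\dots\to0$ with

$$\sqrt{2t_i}\;N(1/i)\,(\|H\|+1)^{N(1/i)}\le1.$$

Define $\epsilon(t)=1/i$ on $(t_{i+1},t_i]$, $\epsilon(t)=1/2$ for $t>t_2$, and $\epsilon(0)=0$. Let $V(x)$ be the infimum of $\sum_{n\ge0}\|x_n\|$ over all sequences with $x_0=x$ and

$$\|x_{n+1}-Hx_n\|\le\epsilon(\|x_n\|)\|x_n\|.\tag{2.8}$$

If $0<\|x\|=s\le2t_2$, take the $\epsilon(s/2)$-chain from $(**)$ and stop it when its norm first becomes at most $s/2$. It satisfies (2.8), and the norms before its last point sum to at most $\sqrt s$. Repeating this gives

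$$V(x)\le4\sqrt{\|x\|}\qquad(\|x\|\le2t_2).$$

For $0<\|x\|\le2t_2$, let $G(x)$ be the term $x_1$ of a sequence satisfying (2.8) with cost at most $V(x)+\|x\|/2$. Then $G(x)=Hx+o(\|x\|)$ and

$$V(G(x))\le V(x)-\|x\|/2\le V(x)-V(x)^2/32.$$

Since $\|x\|\le V(x)$, all orbits starting in a sufficiently small ball remain in $\|x\|\le2t_2$. They satisfy $\|x_n\|\le V(x_n)\le32/n$, which proves (a). $\square$

REMARK 2.4. Theorem 2.1(i) shows that no weaker modulus can replace the Hölder hypothesis of [11], and it extends the phenomenon of [14] to every non-Hölder modulus. Theorem 2.1(ii) shows that the spectral radius nevertheless determines the linear rate beyond the Hölder range. Theorem 2.2 weakens the Dini hypothesis for instability in [8] to the optimal square Dini condition. The Dini condition is sharp in [8] for a different property, growth at exactly the linear rate. The implication from (b) to (c) in Theorem 2.3 is close to the spectral gap theorem [5] and to Hedlund's description of uniformly expansive operators [10]; the converse is the main point.

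We do not claim that the examples of Theorem 2.2 can have constant $A$, or that the map in Theorem 2.3 can be made continuous everywhere.

## 3. Special cases and applications

We first answer the question about (1.3).

COROLLARY 3.1. *Suppose (C) and (W2) hold. Then (INLM) has a linear convergence ball if and only if (1.3) holds near $x^*$ in some equivalent norm on $X$. For every $\omega$ violating (W2), this equivalence fails for some method satisfying (C).*

*Proof.* We have $\rho<1$ if and only if $\|H\|<1$ in some equivalent norm. Moreover $I-A(x)^{-1}F'(x)\to H$ as $x\to x^*$. Apply Theorem 2.1 and Lemma 1.1(b). $\square$

REMARK 3.2. If $L_0$ is nondecreasing, as in [2], then $\omega(t)=O(t)$ and all of (W1)–(W4) hold. Unbounded averages separate the conditions. Write $m=\log(1/t)$, with $t$ small.

- For $\omega(t)=\exp(-m/(\log m)^\alpha)$ with $\alpha>0$, (P1) fails in the class of Banach spaces, while (P2) holds exactly when $\alpha\le1$.
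- For $\omega(t)=m^{-\gamma}$ with $\gamma>0$, both statements fail in the class of Banach spaces. For normal $H$, each holds exactly when $\gamma>1/2$.
- For $\omega(t)=(m\log m)^{-1/2}$ and normal $H$, (P2) holds and (P1) fails.

Uniformity of convergence cannot be dropped, even on the real line. Take $F(x)=x$, with $A(x)=1/3$ for $|x|\le1$ and $A(x)=1$ otherwise. Every orbit ends at $0$, although $H=-2$.

The proofs also determine when linearized instability is valid for maps.

COROLLARY 3.3. *Consider the assertion that $0$ is unstable whenever $\rho(H)>1$ and $\|G(x)-Hx\|\le\omega(\|x\|)\|x\|$ near $0$.*

(i) *It holds in all Banach spaces if and only if (W1) holds. The criterion is the same for $C^1$ maps of $\ell^2$.*

(ii) *It holds for all normal $H$ in Hilbert spaces if and only if (W3) holds. The criterion is the same for continuous maps with self-adjoint $H$.*

*Proof.* The sufficiency proofs for (W1) and (W3) establish instability from the remainder bound alone. The examples in Theorems 2.1 and 2.2 satisfy this bound, and are stable by Lemma 1.1(b). $\square$

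COROLLARY 3.4. *Let $X,Y$ be complex, and let $F$ and an invertible $A_*$ be given. There is a choice of $A$, continuous at $x^*$ with $A(x^*)=A_*$, for which (INLM) has a convergence ball if and only if $H=I-A_*^{-1}F'(x^*)$ satisfies Theorem 2.3(c).*

*Proof.* Continuity of $A$ at $x^*$ gives $G(x)=Hx+o(\|x\|)$. Apply Theorem 2.3 and Lemma 1.1(c). $\square$

Finally, we consider Galligani's Newton-arithmetic mean method (NAM) [9] in Banach space. Given two splittings $F'(x)=M_i(x)-N_i(x)$, $i=1,2$, with invertible $M_i(x)$, put

$$W(x)=\tfrac12\big(M_1(x)^{-1}+M_2(x)^{-1}\big),\qquad\mathcal H(x)=I-W(x)F'(x).$$

With a fixed number $j\ge1$ of inner steps, (NAM) is

$$x_{n+1}=x_n-\sum_{i=0}^{j-1}\mathcal H(x_n)^iW(x_n)F(x_n).\tag{3.1}$$

The analysis in [2] assumes that both splittings and their mean are convergent.

THEOREM 3.5. *Suppose $F'$, $M_1$ and $M_2$ satisfy center Lipschitz conditions of the form (1.4). If (W2) holds, then (NAM) has a linear convergence ball if and only if $\rho(\mathcal H(x^*))<1$, and its factor is then $\rho(\mathcal H(x^*))^j$.*

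*If (W2) fails, there is an example on $\ell^2$ satisfying these center conditions, with $j=1$, in which both $M_i(x^*)^{-1}N_i(x^*)$ are nilpotent, $\rho(\mathcal H(x^*))\ge4/3$, and (NAM) has a convergence ball with factor $0$.*

*Proof.* The iteration map in (3.1) satisfies (1.5) with $H=\mathcal H(x^*)^j$. The first assertion follows from (2.3) and Lemma 1.1(b).

If (W2) fails, take $F$ from Theorem 2.1. The matrix $H=I-F'(0)$ has nonzero entries only on its first two subdiagonals. Partition the indices in two ways, by cutting after $4,8,12,\dots$ and by cutting after $2,6,10,\dots$. Every nonzero entry of $H$ lies inside a block of at least one partition. Thus $H=B_1+B_2$, where each $B_i$ is bounded, strictly lower triangular, and block diagonal with blocks of size at most $4$. In particular $B_i^4=0$.

Take the constant operators $M_i=F'(0)(I-2B_i)^{-1}$. Then

$$M_i^{-1}N_i(0)=2B_i,\qquad W=(I-H)F'(0)^{-1}=I,\qquad\mathcal H(0)=H.$$

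For $j=1$, (NAM) is $x_{n+1}=x_n-F(x_n)$, which converges uniformly with factor $0$ by Theorem 2.1. $\square$
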